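# AFFINE MEMORIES NEED EXPONENTIAL WIDTH OR LINEAR DEPTH TO REPLACE ONE MÖBIUS HEAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Möbius write multiplies two reads of a matrix memory. Deep affine recurrences also multiply stored quantities, through their controllers, so a few extra layers might be expected to replace the write. We show that they cannot. One $n\times n$ Möbius head with a linear read maintains circular linked lists on $n$ nodes, under splicing and deletion, for $T$ steps with $O(\log nT)$ bits of precision. For $L\le n/16$ affine layers with arbitrary transition matrices, controllers and readout, the least width that solves the same task with $T^{o(1)}$ bits is $(2L)^{\Theta(n/L)}$. Constant depth therefore requires exponential width, and polynomial width requires depth linear in $n$. The lower bound uses no complexity assumption, and it allows the network to depend on the position and on $T$.

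## 1 INTRODUCTION

Most recurrent models that train in parallel update their memory by an affine map (Katharopoulos et al., 2020; Yang et al., 2024; Siems et al., 2025). Their nonlinearity sits between layers, in the controllers that choose each map. Anonymous (2027) moves a nonlinearity into the memory. The Möbius write of that paper adds a product of two reads of the stored matrix and retains an exact chunkwise algorithm. The paper proves that no continuous injective encoding of the same dimension makes all writes affine. However, twice as many coordinates linearize a square memory if the read inverts a matrix, and in the reported experiments a trained affine model recovers most of the accuracy. The paper leaves open when the richer write is cheaper than a wider or deeper controller.

We show that the saving can be exponential. The product of two reads is exactly the operation that removes a node from a linked list: one read finds the predecessor, the other finds the successor, and their product joins the two. A single head with $n^2$ coordinates therefore maintains lists on $n$ nodes. We determine, up to a constant in the exponent, the width that affine layers need for this task at every depth up to $n/16$ (Theorem 1).

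The lower bound is the main contribution. Counting information cannot prove it, since the lists occupy only $O(n\log n)$ bits. Instead we show that limited precision forces an affine layer to behave like a compact group, and that the permutations tracked by a small compact group are visible in degree eight. This lets a few deletions hide an arbitrary list operation from one layer (Section 4). A construction with three layers per batch of deletions matches the resulting bound (Section 5).

## 2 A MATCHED TASK FOR MEMORY WRITING

**The list task.** A permutation $\pi$ of $[n]=\{1,\dots,n\}$ describes circular linked lists in which $\pi(i)$ is the successor of $i$. Initially $\pi_0$ is the identity. There are two kinds of token.

- $\mathrm{splice}(i,j)$ exchanges two successors, so $\pi\mapsto\pi\circ(i\,j)$. If $j$ is a singleton, this inserts $j$ after $i$. The token $\mathrm{splice}(i,i)$ is idle.
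- $\mathrm{delete}(i)$ is legal when $\pi(i)\ne i$. It links $\pi^{-1}(i)$ to $\pi(i)$ and leaves $i$ as a singleton.

After each token of a legal word, the model must report the current permutation $\pi_t$.

**Affine stacks.** A stack of depth $L$ and width $m$ has states $h_t^1,\dots,h_t^L\in\mathbb R^m$, fixed initial values, and updates

$$h_t^\ell=A_t^\ell h_{t-1}^\ell+b_t^\ell+\xi_t^\ell. \tag{1}$$

The controls $(A_t^\ell,b_t^\ell)$ are arbitrary functions of $t$, the current token, and the states of all lower layers at times $t-1$ and $t$. The readout is an arbitrary function of $t$ and the current states. Width counts all recurrent coordinates of a layer, so (1) includes multiple heads and any number of affine updates per token.

The vectors $\xi_t^\ell$ model arithmetic error. A memory *solves the task to length $T$ with $p\ge1$ bits* if, on all legal words of length at most $T$ and for all errors with $\|\xi_t^\ell\|\le2^{-p}$, every state has Euclidean norm at most one and every output is correct. States may be rescaled, so $2^p$ is the ratio of range to resolution. Some such restriction is necessary, because one coordinate with $O(T\log n)$ bits can store the entire input.

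**Theorem 1.** *Let $1\le L\le n/16$.*

*(a) For every $T$, one Möbius head with an $n\times n$ state, controls that depend only on the current token, and a linear read solves the task to length $T$ with $2\log_2T+O(\log n)$ bits.*

*(b) Suppose that*

$$m+1<(8L)^{n/(256L)}. \tag{2}$$

*There is $c=c(n,m,L)>0$ such that every affine stack of depth $L$ and width $m$ that solves the task to length $T$ with $p$ bits has*

$$p\ge c\,T^{1/(4(m+1)L)}.$$

*(c) An affine stack of depth $L$ and width at most $(2L)^{12n/L}$ solves the task to every length $T$ with $2\log_2T+O_n(1)$ bits.*

Table 1: Cost of the list task with $T^{o(1)}$ bits. The affine rows are optimal.

| Memory | Depth | Width |
|---|---|---|
| Möbius | $1$ | $n^2$ |
| Affine | constant | $2^{\Theta(n)}$ |
| Affine | $L\le n/16$ | $(2L)^{\Theta(n/L)}$ |
| Affine | $\Theta(n)$ | $n^{O(1)}$ |

The bound also applies to ordinary networks in exact arithmetic, and to the simulation of one fixed Möbius head.

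**Corollary 2.** *Let $1\le L\le n/16$ and assume (2).*

*(i) No stack with $\xi=0$, $\|A_t^\ell\|\le1$, and time-independent Lipschitz controllers and readout outputs the permutation matrix of $\pi_t$ entrywise within $1/3$ on all legal words.*

*(ii) There is an $n\times n$ Möbius head with finitely many tokens, keys and values of norm at most one, and zero initial state, with the following property. Affine stacks of depth $L$ and width $m$ cannot output its state entrywise within $1/4$ to every length $T$ with $T^{o(1)}$ bits.*

Part (i) covers linear attention, DeltaNet, DeltaProduct and the matched tangent of the Möbius write, with any Lipschitz networks between layers. A short convolution counts as one further layer.

## 3 WHAT THE REMAINDER COMPUTES

We use the recurrence of Anonymous (2027) with curvature one, no decay and erase gate two. For a key $\mathsf k$ and a value $\mathsf u$, it is

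$$S_t=F_{\mathsf u,\mathsf k}\big(S_{t-1}(I-2\mathsf k\mathsf k^\top)\big).$$

The write $F_{\mathsf u,\mathsf k}$ is the identity when $\mathsf u=0$. Let $0<\theta<1$, $\tau=\sqrt{1-\theta^2}$, $\mathsf k=e_i$ and $\mathsf u=(\tau/\theta)e_i$. With index $i$ listed first, equation (5) of that paper reads

$$F_{\mathsf u,\mathsf k}\begin{pmatrix}x&r^\top\\ v&Z\end{pmatrix}=\begin{pmatrix}\dfrac{x+\tau}{1+\tau x}&\dfrac{\theta r^\top}{1+\tau x}\\[2mm] \dfrac{\theta v}{1+\tau x}&Z-\dfrac{\tau vr^\top}{1+\tau x}\end{pmatrix}. \tag{3}$$

**One token per operation.** Store the matrix $P_\pi$ with $P_\pi e_j=e_{\pi(j)}$. For $\mathrm{splice}(i,j)$, take $\mathsf k=(e_i-e_j)/\sqrt2$ and $\mathsf u=0$. The reflection exchanges two columns, as required.

For $\mathrm{delete}(i)$, take the controls of (3). The reflection negates $x$ and $v$, so as $\theta\to0$ the whole step tends to

$$\begin{pmatrix}x&r^\top\\ v&Z\end{pmatrix}\longmapsto\begin{pmatrix}1&0\\0&Z+\dfrac{vr^\top}{1-x}\end{pmatrix}. \tag{4}$$

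At a legal deletion, $x=0$, the column $v$ marks the successor, and the row $r^\top$ marks the predecessor. Thus $vr^\top$ is the new link. This is the remainder outside both write directions, which the affine tangent omits. That (4) extends deletion from cycles is known from the theory of virtual isometries (Neretin, 2002; Bourgade et al., 2013).

**Finite writes suffice.** Write $|\cdot|_1$ for the sum of the absolute entries of a matrix.

**Proposition 3** (Stable deletion). *Let $\theta\le1/(800T^2)$ and $|S_0-I|_1\le\theta$. Add after each step an arbitrary error with $|\xi_t|_1\le\theta$. Then $|S_t-P_{\pi_t}|_1\le1/20$ on every legal word and for all $t\le T$.*

Appendix A gives the proof. Take $\theta=1/(800T^2)$ and $S_0=(1-\theta/n)I$, which lies in the open spectral ball. The largest entry of the linear read $S_te_j$ is then at $\pi_t(j)$. Since $|\xi|_1\le n\|\xi\|_F$ and $\|S_t\|_F\le2\sqrt n$, rescaling proves Theorem 1(a).

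## 4 GEOMETRY OF AN AFFINE LAYER

With one extra node, list operations can perform every *relabeling* $\pi\mapsto\alpha\pi\beta^{-1}$ (Appendix B.1). We therefore allow pairs of permutations $(\alpha,\beta)$ as tokens.

Consider $s+k$ nodes, of which the last $k$ are spare. Regard $\mathrm{Sym}(s)$ as the permutations that fix the spare nodes, and put $\Gamma=\mathrm{Sym}(s)^2$. A word *implements* $(\alpha,\beta)\in\Gamma$ if it is legal from every $\pi\in\mathrm{Sym}(s)$ and takes $\pi$ to $\alpha\pi\beta^{-1}$. A *run* of a layer is a word together with errors of norm at most $2^{-p}$.

**One layer loses every even relabeling.** The following statement makes no reference to a readout.

**Proposition 4** (Hidden relabelings). *Fix positive integers with*

$$qk<s,\qquad (m+1)^8<q^k,\qquad m+1<2^{(s-4)/12}. \tag{5}$$

*For every sufficiently large integer $p$, the following holds with $T_*=(k+2)\big(1+(2p^4+2)^{m+1}\big)$. Suppose that one affine layer of width $m$ stays in the unit ball on all runs of length at most $T_*$ that implement elements of $\Gamma$. Then there are runs, one implementing each element of $\mathrm{Alt}(s)^2$, with a common length at most $T_*$ and a common final state.*

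The proof has four steps (Appendix B.4). We first find a time window in which the least attainable rank of the layer is stable. Limited precision then yields a nearly invariant set of reachable states. As $p\to\infty$, the transitions on this set converge to generators of a compact group, and a rank argument shows that this group cannot distinguish even relabelings. Finally, commutators turn approximate coincidences into exact ones.

**Small compact groups reveal their permutations.** An arbitrary readout could depend on the state in a very complicated way. The rank argument needs a function of bounded degree, which the next result supplies.

**Proposition 5** (Degree eight). *Let $G\le GL_d(\mathbb R)$ be compact, with $d<2^{(s-4)/12}$, and let $\phi:G\to\mathrm{Sym}(s)$ be a continuous surjective homomorphism. There are $v,v'\in(\mathbb C^d)^{\otimes8}$ such that*

$$\langle v',g^{\otimes8}v\rangle=1\{\phi(g)\text{ fixes }1\}\qquad(g\in G).$$

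With $k$ spare nodes, a list can test two strings in $[q]^k$ for equality and record the answer in whether a relabeling fixes node $1$. Proposition 5 would factor this test through dimension $(m+1)^8$, which is smaller than its rank $q^k$.

**A stack loses one layer at a time.** Every list operation is a fixed deletion placed between two even relabelings. Proposition 4 hides both relabelings from the first layer, so the other layers must solve the task on $s-3$ nodes alone. Repeating this $L$ times, with $k\approx n/(16L)$ and $q=8L$, proves Theorem 1(b).

## 5 EXACT COMPUTATION BY AFFINE LAYERS

A word acts on the lists by a wiring diagram of the kind introduced by Brauer (1937). Its *defect* counts the final links that the word determines regardless of the initial lists. Diagrams of defect below $k$ can be multiplied and identified using matrices indexed by subsets of size at most $k$ of a $2n$-element set. A linear functional detects when the defect reaches $k$, so an affine layer can reset itself at that moment.

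A completed block factors through $n-k$ nodes. Three layers therefore turn a stream of diagrams on $n$ nodes into a stream on $n-k$ nodes. After $\lceil n/k\rceil$ stages, nothing remains to be tracked. The width is at most $(2en/k)^{2k}$, which gives Theorem 1(c). Appendix C contains the construction and its error analysis.

## 6 RELATED WORK

The closest result is Proposition 1 of Anonymous (2027), which concerns one layer and a continuous encoding of the same dimension. Theorem 1 allows depth, exponentially more coordinates, and states that depend on the history. Möbius recurrences also appear in Shaj et al. (2026) and Farsang et al. (2026).

Known state-tracking limitations often restrict the transitions, through their spectrum or a diagonal form (Merrill et al., 2024; Grazzi et al., 2025). Shakerinava et al. (2026) characterize the groups tracked by diagonal stacks of each depth. For general transitions, Merrill et al. (2026) separate linear from nonlinear recurrences under complexity assumptions, using problems believed to be harder to parallelize. Our separation is unconditional, and the stronger memory has an exact chunkwise algorithm. Zubić et al. (2026) and Kozachinskiy et al. (2026) bound deep recurrences on composition and indexing problems. Siems et al. (2026) show that particular linear representations of probabilistic state tracking are numerically unstable. Theorem 1(b) establishes a precision obstruction for every affine representation of our task.

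Khovanov et al. (2022) bound the dimensions of linear representations of Brauer monoids. A stack need not define such a representation, since equivalent words may act differently on its states. Our layerwise analysis follows the cascade viewpoint of Krohn & Rhodes (1965), and the equality test is in the spirit of the garden-hose model (Buhrman et al., 2013). Proposition 5 uses reductions of the kind found in Feit & Tits (1978) and Guralnick & Tiep (2005). Proposition 4 borrows almost invariant sets from Følner (1955), the norm construction of Rota & Strang (1960), and the shrinking commutators of the Solovay–Kitaev argument (Dawson & Nielsen, 2006).

## 7 DISCUSSION

**At what length does the gap appear?** Theorem 1(b) forces failure by length $O(p^{4(m+1)L})$, with a constant obtained by compactness. It is an asymptotic statement about length generalization, and its numerical constants give no useful bound at current head sizes. Whether a stack of constant depth already fails at length polynomial in $m$ and $p$ remains open.

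**Which assumptions matter?** The lower bound concerns worst-case words and errors. It does not cover algorithms that use a particular rounding rule as a nonlinearity. The Möbius construction uses no decay, and the matching affine construction uses transitions that need not be contractions.

**Will training find the deletion?** The theorem concerns representation only. It does suggest an experiment. In a head that has learned the construction of Section 3, removing the remainder outside both write directions should destroy deletion and leave splicing intact.

## REPRODUCIBILITY STATEMENT

Appendices A to C contain all proofs, and no experiments are used. The one deep external input is that finite simple groups have solvable outer automorphism groups, a consequence of their classification (see Dixon & Mortimer, 1996).

## AI USE STATEMENT

An AI model produced this paper, including its proofs. The proofs have not been checked by a proof assistant.

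# A Error propagation

## A.1 Proof of Proposition 3

A splice preserves $E=|S-P_\pi|_1$. Consider a legal deletion with $E\le1/2$. Let $a,b,c,d$ be the errors in the blocks $x,v,r,Z$, so that $a+b+c+d=E$. After the limiting map (4), the error is at most

$$d+\frac{(1+b)(1+c)}{1-a}-1\le\frac1{(1-a)(1-b)(1-c)(1-d)}-1\le\frac{E}{1-E}\le E+2E^2.$$

We have $|x|\le1/2$, $|v|_1,|r|_1\le3/2$ and $1-\tau\le\theta$. The finite step therefore differs from (4) by at most $3\theta$ in the corner, $3\theta$ in each off-diagonal block, and $9\theta$ in the last block. Including $\xi_t$ gives

$$E_t\le E_{t-1}+2E_{t-1}^2+19\theta.$$

Since $2(20T\theta)^2\le\theta$, induction yields $E_t\le20(t+1)\theta\le1/20$ for $t\le T$. □

## A.2 Proof of Corollary 2

For (i), contraction and the Lipschitz bounds give $\|h_t^\ell\|=O(T^\ell)$ for $t\le T$. Now insert errors of norm at most $\epsilon$, and let $\delta_\ell$ be the largest resulting deviation in the first $\ell$ layers. Subtracting the two recurrences gives

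$$\delta_\ell\le T\epsilon+O(T^{\ell+1})\,\delta_{\ell-1},\qquad\delta_0=0.$$

An inverse polynomial $\epsilon$ thus leaves the rounded output correct. After rescaling, the stack solves the task with $O(\log T)$ bits, contrary to Theorem 1(b).

For (ii), take as tokens the reflections of Section 3, including the identity, and the pure writes with $\mathsf u=\mathsf k=e_i$. Under composition of the maps (3) at one index, the quantities $\operatorname{atanh}\tau$ add. Hence $O(\log nT)$ repeated unit writes produce a write with $\theta\le1/(800nT^2)$. Applying it once at each index takes zero to $\tau I$, and $|\tau I-I|_1\le n\theta^2\le\theta$.

After this fixed prefix, each list token is a block of $O(\log nT)$ tokens. By Proposition 3 and the blocking argument below, a simulating stack would solve the list task with $T^{o(1)}$ bits after rounding its output. This contradicts Theorem 1(b). □

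# B Geometric details

## B.1 Blocks and relabelings

**Blocking.** Replace each token of a new task by a word, with a length that depends only on its position. Insert errors only at the last token of each word. By induction on $\ell$, the intermediate states of layer $\ell$ are functions of the position, the new token, and the initial states of layers $1,\dots,\ell$. The update of layer $\ell$ over the word is affine in its own state. Its coefficients depend only on the position, the token, and the initial and final states of lower layers. We obtain a stack of the same depth, width and precision.

**Relabelings.** If $z$ is a singleton and $i\ne z$, then $\mathrm{splice}(i,z)$ followed by $\mathrm{delete}(i)$ conjugates the state by $(i\,z)$ and makes $i$ a singleton. Three such moves, by $(i\,z)$, $(j\,i)$ and $(z\,j)$, conjugate the state by $(i\,j)$ and free $z$ again. Conjugations and splices generate all relabelings.

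Call the task with relabeling and deletion tokens the *extended task*. Pad the words above with idle tokens to a common length $C_n$. A stack for the list task on $n$ nodes to length $T$ then gives one for the extended task on $n-1$ nodes to length $\lfloor T/C_n\rfloor$.

## B.2 Equality tests

Let $z_1,\dots,z_k$ be the spare nodes. Choose disjoint sets $B_1,\dots,B_k\subset\{2,\dots,s\}$ of size $q$. For $\mathbf i,\mathbf j\in B_1\times\dots\times B_k$, put

$$\sigma_{\mathbf i}=\prod_{l=1}^k(z_l\ i_l),\qquad \zeta=(1\ z_1\cdots z_k),\qquad \psi=\zeta\sigma_{\mathbf j}\sigma_{\mathbf i}.$$

Then $\psi(1)=z_1$. With the convention $z_{k+1}=1$, we have $\psi(z_l)=z_{l+1}$ if $i_l=j_l$, and $\psi(z_l)=i_l$ otherwise. No cycle of $\psi$ consists only of spare nodes. Its first-return map $\psi_{\mathbf{ij}}\in\mathrm{Sym}(s)$ satisfies

$$\psi_{\mathbf{ij}}(1)=1\iff\mathbf i=\mathbf j. \tag{6}$$

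The *left test* is the word

$$(\sigma_{\mathbf i},1),\quad(\zeta\sigma_{\mathbf j},1),\quad\mathrm{delete}(z_1),\ \dots,\ \mathrm{delete}(z_k).$$

Its first two tokens take $\pi\in\mathrm{Sym}(s)$ to $\psi\pi$, which agrees with $\psi$ on the spare nodes. All the deletions are therefore legal, and they leave $\psi_{\mathbf{ij}}\pi$. The word implements $(\psi_{\mathbf{ij}},1)$. Its first token depends only on $\mathbf i$, and the rest depends only on $\mathbf j$.

Deletion commutes with inversion of permutations. Exchanging the two components of each relabeling thus gives a *right test* that implements $(1,\psi_{\mathbf{ij}})$.

## B.3 Proof of Proposition 5

**Lemma 6.** *Let $s\ge5$, and let a compact Lie group $G$ have a closed normal subgroup $K$ with $G/K\cong\mathrm{Alt}(s)$. Suppose that $G$ acts continuously by $*$-automorphisms on a $C^*$-algebra $\mathcal A$ of finite dimension $D$, and that*

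1. *every element acting trivially lies in $K$;*
2. *every element of $G$ acts as a linear combination of elements of $K$.*

*Then $D\ge2^{(s-4)/6}$.*

*Proof.* The group $\mathrm{Alt}(s)$ is simple and perfect. Two facts therefore hold in any subgroup of $G$ that maps onto it.

- (F1) Every abelian normal subgroup lies in $K$.
- (F2) If a finite intersection of normal subgroups lies in $K$, then one of them does.

The second follows from $[N,N']\le N\cap N'$. Choose an example with $D$ minimal, and divide out the kernel so that the action is faithful. Condition 2 passes to invariant subalgebras. Also $K\ne1$, since otherwise $G$ would act by scalars and hence trivially.

**Invariant subalgebras.** Suppose that $\mathcal B$ is an invariant unital $*$-subalgebra other than $\mathbb C$ and $\mathcal A$. If it is a full matrix algebra, then $\mathcal A=\mathcal B\otimes\mathcal B'$, where $\mathcal B'$ is its commutant in $\mathcal A$. By (F2), one factor gives a smaller example.

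Otherwise the center of $\mathcal B$ has minimal projections $P_1,\dots,P_j$ with $j\ge2$. Let $N$ be the subgroup fixing all of them. Minimality gives $N\not\le K$. Put $\mathcal D=\bigoplus_iP_i\mathcal AP_i$. An automorphism fixing $\mathcal D$ pointwise fixes the center of $\mathcal A$, so it is conjugation by a unitary. That unitary commutes with $\mathcal D$, which contains the $P_i$, and hence it lies in the center of $\mathcal D$. The kernel of $N$ on $\mathcal D$ is therefore abelian.

By (F1) and (F2), the kernel of $N$ on some $P_i\mathcal AP_i$ lies in $K$. Let $G_i\ge N$ be the stabilizer of $P_i$. Applying (F2) in $G_i$ shows that the whole kernel of $G_i$ on this corner lies in $K$. Now write $g\in G_i$ as $\sum_lc_lg_l$ with $g_l\in K$. For $x$ in the corner,

$$g(x)=\sum_lc_lP_i\,g_l(x)\,P_i,$$

and the terms with $g_l\notin G_i$ vanish. The corner is thus a smaller example for $G_i$, a contradiction.

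No such $\mathcal B$ exists. Consequently $\mathcal A$ is commutative or a full matrix algebra, and every nontrivial normal subgroup of $G$ fixes only the scalars.

Now let $N\le K$ be a minimal nontrivial closed normal subgroup of $G$, and let $C$ be its centralizer. The group $N$ has no proper nontrivial closed characteristic subgroup. It is therefore $\mathbb F_\ell^t$ for a prime $\ell$, or a power $\Sigma^t$. Here $\Sigma$ is a finite nonabelian simple group or a connected centerless compact simple Lie group.

**The abelian case.** Decompose $\mathcal A$ into character spaces of $N=\mathbb F_\ell^t$. If $x,y$ lie in one of them, then $x^*y$ is scalar. Each nonzero character space is thus spanned by a unitary. The characters that occur form a group, and by faithfulness all occur. Hence $D=\ell^t$.

The group $C$ preserves each of these lines, so it is abelian and lies in $K$. It follows that $s!/2$ divides $|GL_t(\mathbb F_\ell)|$. Choose $\ell'\in\{2,3\}$ different from $\ell$. By lifting the exponent, $\ell^{2i}-1$ and $(\ell^2-1)i$ have the same $\ell'$-part. The $\ell'$-part of $\prod_{i\le t}(\ell^i-1)$ is therefore at most $\ell^{2t}2^t\le D^3$. The $\ell'$-part of $s!/2$ is at least $2^{s/2-2}$, which proves the bound.

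**The nonabelian case.** We show that $C\le K$ and $D\ge2^{t/2}$.

Suppose first that $\mathcal A$ is a full matrix algebra, and lift automorphisms to unitaries. If an automorphism commutes with a perfect subgroup, their lifts commute, because the scalar commutator is a character of that subgroup. Lifts of $C$ are thus fixed by $N$, so $C=1$. The lifts of the $t$ factors generate commuting nonscalar subalgebras. Their centers are fixed by $N$, so they are full matrix algebras and $D\ge4^t$.

Suppose next that $\mathcal A=\mathbb C^D$. Every nontrivial normal subgroup is transitive on the $D$ coordinates. Since $C$ centralizes a transitive group, it acts freely. If $C\not\le K$, then $C\cap K$ is a proper subgroup of $C$, hence intransitive, hence trivial. Then $C$ commutes with $K$, and condition 2 makes $C$ central. This contradicts (F1).

Choose a minimal set $J$ of factors with $\Sigma^J$ transitive. The orbits of any subproduct have equal size. Adding the factors in $J$ one at a time multiplies this size by an integer. That integer is at least two, since otherwise the added factor could be omitted from $J$. Thus $D\ge2^{|J|}$. The product of the remaining factors acts freely, so $D\ge2^{t-|J|}$. Together these give $D\ge2^{t/2}$.

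In both cases $NC\le K$, and $G/NC$ embeds in $\mathrm{Out}(\Sigma)\wr\mathrm{Sym}(t)$. The group $\mathrm{Out}(\Sigma)$ is solvable. For finite $\Sigma$ this follows from the classification of finite simple groups, and for Lie groups it is a group of Dynkin diagram symmetries. Hence $\mathrm{Alt}(s)$ is a quotient of a subgroup of $\mathrm{Sym}(t)$. So $t\ge s$ and $D\ge2^{s/2}$. □

*Proof of Proposition 5.* The hypothesis forces $s\ge5$. Conjugate $G$ into $O(d)$, and put $W=\mathbb C^d$, $K=\ker\phi$ and $G^+=\phi^{-1}(\mathrm{Alt}(s))$. The conjugation action of $G^+$ on $\mathcal A=M_d(\mathbb C)$ has central kernel, so it satisfies condition 1 of Lemma 6. Since $d^2<2^{(s-4)/6}$, condition 2 fails.

The groups $K$ and $G^+$ therefore span different $*$-subalgebras of $\mathrm{End}(\mathcal A)$. By the double commutant theorem, their commutants differ. Thus the $K$-fixed vectors in $\mathrm{End}(\mathcal A)\cong W^{\otimes4}$ contain an irreducible representation $U$ of $\mathrm{Sym}(s)$ that is nontrivial on $\mathrm{Alt}(s)$. Its Young diagram is neither a row nor a column, and $\dim U\le d^4<2^{s/2-1}$.

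A rectangle with $s$ cells and both sides at least two has at most $s/2+1$ antidiagonals. Filling them successively, each in any order, gives at least $2^{s/2-1}$ standard tableaux. So the diagram of $U$ is not a rectangle, and it has at least two removable cells. By the branching rule (Sagan, 2001), $U$ is reducible on $\mathrm{Sym}(s-1)$.

It follows that $U\otimes U\cong\mathrm{End}(U)$ has at least two independent invariants under $\mathrm{Sym}(s-1)$, and exactly one under $\mathrm{Sym}(s)$. By Frobenius reciprocity it contains the standard representation as well as the trivial one. Hence the permutation representation occurs in $W^{\otimes8}$. The required function is one of its matrix coefficients. □

## B.4 Proof of Proposition 4

Suppose that the statement fails for layers along a sequence $p\to\infty$. Put $\epsilon=2^{-p}$ and $Q=p^4$. All implied constants depend only on $s,k,q,m$.

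A *round* is a left test, a right test, or a token in $\Gamma$ padded with idle tokens to length $k+2$. We call rounds of the last kind *plain*. The *label* of a round is the element of $\Gamma$ that it implements, and we count time in rounds.

Let $X_t\subset\mathbb R^m\times\Gamma$ contain the pairs of a state and an accumulated label that are reachable by runs of $t$ rounds. For $t\ge1$, the choice of the last error shows that $X_t$ contains a ball of radius $\epsilon$ with a single label.

**Step 1: a window of stable rank.** Let $1\le t<t'$. A map $(h,\gamma')\mapsto(f(h),\gamma\gamma')$, with $f$ affine and $\gamma$ fixed, is *admissible* on $(t,t']$ if it sends $X_t$ into $X_{t'}$. Error-free rounds are admissible, and so are compositions of admissible maps. Every admissible $f$ is $\epsilon^{-1}$-Lipschitz, because it sends a ball of radius $\epsilon$ into the unit ball.

The *rank* of an interval is the least rank of the linear part of an admissible map on it. A subinterval has at least the same rank.

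Set $T_0=1$ and $T_{j+1}=(Q+1)(T_j+1)$. An interval of length $T_{j+1}$ splits into subintervals $J_0,\dots,J_Q$ of length $T_j$, each followed by one round. Begin with $(1,1+T_{m+1}]$, which fits within $T_*$ tokens. Whenever some $J_i$ has larger rank than the current interval, pass to it. This happens at most $m$ times. We reach an interval $\mathcal I$ whose subintervals $J_i$ all have the same rank $r$ as $\mathcal I$.

Choose an admissible map $f_i$ of rank $r$ on each $J_i$, and let $E_i\subset\mathbb R^m$ be its affine image. For $1\le i\le Q$ and a round $\omega$, let

$$g_{i,\omega}:E_{i-1}\times\Gamma\to E_i\times\Gamma$$

be the error-free round $\omega$ followed by $f_i$. If $r=0$, the plain rounds produce every label over the single point $E_1$, which is the desired conclusion. So assume $r\ge1$.

Every product $g_{Q,\omega_Q}\cdots g_{1,\omega_1}f_0$ has $r$-th singular value at least $\epsilon^2$. Otherwise, appending the last round of $\mathcal I$ gives a map of rank at most $r$ whose $r$-th singular value is below $\epsilon$. Removing that singular component changes the image of each reachable state by less than $\epsilon$, which the last error can supply. We would obtain an admissible map on $\mathcal I$ of rank below $r$. In particular, each $g_{i,\omega}$ is bijective.

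**Step 2: a nearly invariant set.** Give $E_i\times\Gamma$ the product of $r$-dimensional volume and counting measure. Let $Y_0$ be the image under $f_0$ of a reachable ball of radius $\epsilon$ with one label, and define

$$Y_i=\bigcup_\omega g_{i,\omega}Y_{i-1},\qquad \nu_i=\max_\omega\frac{\operatorname{vol}Y_i}{\operatorname{vol}(g_{i,\omega}Y_{i-1})}\ge1.$$

These sets consist of reachable pairs. Choose a maximizing $\omega_i$ for each $i$. By Step 1, the image of $Y_0$ under the corresponding product contains an $r$-dimensional ball of radius $\epsilon^3$. The constant Jacobians telescope, so

$$\prod_{i=1}^Q\nu_i=\frac{\operatorname{vol}Y_Q}{\operatorname{vol}(g_{Q,\omega_Q}\cdots g_{1,\omega_1}Y_0)}\le|\Gamma|\,\epsilon^{-3r}.$$

Some $i$ therefore has $\log\nu_i=O(p^{-3})$. Fix it and put $Y=Y_{i-1}$. An admissible map sends $Y$ onto a set containing the ball of radius $\epsilon^3$, so $\operatorname{vol}Y\ge2^{-O(p)}$. Identify $E_{i-1}$ isometrically with $\mathbb R^r$, taking its point nearest zero as the origin. The states in $Y$ still have norm at most one.

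Define $u_\omega=g_{i,\mathrm{idle}}^{-1}g_{i,\omega}$. This map acts on $\mathbb R^r$ by an affine bijection and multiplies labels on the left by the label of $\omega$.

The distance $d(V,V')=\operatorname{vol}(V\triangle V')/\operatorname{vol}(V\cup V')$ satisfies the triangle inequality (Marczewski & Steinhaus, 1958), and all our bijections preserve it. Each $g_{i,\omega}Y$ is within $O(p^{-3})$ of $Y_i$, so $d(Y,u_\omega Y)=O(p^{-3})$. For every word $w$ in the maps $u_\omega^{\pm1}$, it follows that

$$\operatorname{vol}(Y\cap w^{-1}Y)\ge\big(1-O(|w|p^{-3})\big)\operatorname{vol}Y. \tag{7}$$

**Step 3: the compact limit.** Let $\widehat w\in GL_{r+1}(\mathbb R)$ be the homogeneous matrix of the affine part of $w$. If $|w|\le p^2$ and $p$ is large, (7) gives a subset of the unit ball, of volume $2^{-O(p)}$, that $w$ sends into the unit ball. If the linear part of $w$ has norm $R$, this subset lies in a slab of width $2/R$. Hence $R\le2^{O(p)}$. The translation has norm at most $R+1$, so $\|\widehat w\|\le2^{C_1p}$ for a constant $C_1$.

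Put $\varrho=2^{C_1/p}$ and define

$$\|v\|_*=\max_{0\le|w|<p^2}\varrho^{-|w|}\|\widehat wv\|.$$

Including words of length $p^2$ would not increase this maximum. Therefore

$$\|v\|\le\|v\|_*\le2^{C_1p}\|v\|,\qquad\|\widehat u_\omega^{\pm1}v\|_*\le\varrho\|v\|_*. \tag{8}$$

By John's ellipsoid theorem, there is a basis in which $\|\cdot\|_*$ is within a factor $\sqrt{r+1}$ of the Euclidean norm. In that basis, every word has matrix norm at most $\sqrt{r+1}\,\varrho^{|w|}$. Pass to a subsequence along which $r$ is constant and each $\widehat u_\omega$, written in this basis, converges to some $\bar u_\omega$. Since $\varrho\to1$, the limits generate a bounded group.

Let $G\le GL_{r+1}(\mathbb R)\times\Gamma$ be the closed group generated by these limits paired with their labels. It is compact and projects onto $\Gamma$. Thus $H=\{\gamma:(I,\gamma)\in G\}$ is normal in $\Gamma$. We claim that $H\supset\mathrm{Alt}(s)^2$.

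Suppose that $H$ does not contain $\mathrm{Alt}(s)\times1$. By simplicity the two groups meet trivially, so they commute, and $H\le1\times\mathrm{Sym}(s)$. The first component of the label is then a function of the matrix. It defines a continuous surjective homomorphism onto $\mathrm{Sym}(s)$ from a compact matrix group of dimension $r+1\le m+1$.

Consider the left tests. Their first token depends only on $\mathbf i$, and the rest only on $\mathbf j$. The block matrix $(\widehat u_{\mathbf{ij}})_{\mathbf j,\mathbf i}$ therefore factors through the $m+1$ homogeneous state coordinates. Its rank is at most $m+1$, and this bound survives the limit. So $\bar u_{\mathbf{ij}}=R_{\mathbf j}L_{\mathbf i}$ with inner dimension $m+1$. Proposition 5 and (6) give

$$1\{\mathbf i=\mathbf j\}=\langle v',R_{\mathbf j}^{\otimes8}L_{\mathbf i}^{\otimes8}v\rangle.$$

Comparing ranks yields $q^k\le(m+1)^8$, contrary to (5). The right tests treat $1\times\mathrm{Alt}(s)$ in the same way. This proves the claim.

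**Step 4: exact coincidence.** By the claim, each $\gamma\in\mathrm{Alt}(s)^2$ is the label of a word $w_\gamma$, independent of $p$, with $\|\widehat w_\gamma-I\|_*\le1/16$ for all large $p$ in the subsequence.

Every element of $\mathrm{Alt}(s)$ is a commutator in that group (Ore, 1951), so the same holds in $\mathrm{Alt}(s)^2$. Write $\gamma=[\gamma',\gamma'']$ and replace $w_\gamma$ by $[w_{\gamma'},w_{\gamma''}]$, simultaneously for all $\gamma$. If two matrices $x,y$ are within $\eta\le1/16$ of $I$, then

$$\|xyx^{-1}y^{-1}-I\|_*\le2\eta^2(1-\eta)^{-2}\le4\eta^2.$$

After $j$ replacements the words have length $O(4^j)$ and error at most $4^{-2^j}$. Take $2^j$ comparable to a sufficiently large constant multiple of $p$. By (8), we obtain words of length $O(p^2)$ that move each point of the original unit ball by at most $\epsilon^2$.

By (7), some pair $(h,\gamma_0)$ lies in $Y$ and in all the sets $w_\gamma^{-1}Y$. Its images $(h_\gamma,\gamma\gamma_0)$ lie in $Y$, so actual runs of a common length reach them. Moreover $\|h_\gamma-h\|\le\epsilon^2$.

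Append to each run the plain round with label $\gamma_0^{-1}$, and let $f$ be its error-free map. Then $\|f(h_\gamma)-f(h)\|\le\epsilon$, so the last error can move every final state to $f(h)$. The labels $\gamma_0^{-1}\gamma\gamma_0$ range over $\mathrm{Alt}(s)^2$. The conclusion therefore holds for large $p$ in the subsequence, contrary to our assumption. □

## B.5 Proof of Theorem 1(b)

**Removing one layer.** Suppose that (5) holds, that $p$ is a sufficiently large integer, and that a stack solves the extended task on $s+k$ nodes to length $T$. We construct a stack with one layer fewer for $s-3$ nodes and length $\lfloor T/(2T_*+1)\rfloor$.

Keep $z=s-2$ as a singleton between operations. Each token on $s-3$ nodes can be written as

$$\gamma_1,\quad\mathrm{delete}(z),\quad\gamma_2,\qquad\gamma_1,\gamma_2\in\mathrm{Sym}(s-2)^2.$$

For $\mathrm{delete}(i)$, both relabelings are conjugation by $(i\,z)$. For a relabeling $\gamma$, let $\gamma_1$ insert $z$ after node $1$, and take $\gamma_2=\gamma$. Multiply every odd component by the transposition of $s-1$ and $s$. The relabelings then lie in $\mathrm{Alt}(s)^2$ and have the same effect on the first $s-2$ nodes.

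Use Proposition 4 to implement $\gamma_1$, starting from the current time and first-layer state. Apply $\mathrm{delete}(z)$ without error, and then use Proposition 4 again for $\gamma_2$. Its boundedness hypothesis holds because all runs under consideration extend a legal run within length $T$. By induction, the time and the first-layer state at the start and end of each part are independent of the simulated word.

The trajectory of the first layer inside a block is thus a function of the block index and the simulated token. Substitute it into the other controllers and the readout. The blocking argument of Appendix B.1 gives the required stack.

**Counting nodes.** Begin with the extended task on $n-1$ nodes, and set

$$k=\lfloor n/(16L)\rfloor\ge n/(32L),\qquad q=8L.$$

Each removal uses $k+3\le4k$ nodes. In each of the first $L$ removals we therefore have $s\ge3n/4+2\ge n/2+4$, while $qk\le n/2$. Assumption (2) gives $(m+1)^8<q^k$. Since $(8L)^{1/L}\le8$, it also gives

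$$m+1<2^{3n/256}<2^{n/24}\le2^{(s-4)/12}.$$

So (5) holds at every removal. A solution with $p$ bits is also a solution with more bits. We may thus replace $p$ by $\max\{\lceil p\rceil,p_0\}$, where $p_0=p_0(n,m,L)$ is large enough for all $L$ applications.

After $L$ removals, no layer remains and at least two nodes do. The output then depends only on time, so it cannot be correct even to length one. Hence

$$T<C_n(2T_*+1)^L=O\big(p^{4(m+1)L}\big).\qquad\square$$

# C Complete affine construction

**Diagrams.** Give each node a tail port and a head port. A diagram from $a$ old nodes to $b$ new nodes pairs all their ports by wires of three kinds. A *through wire* joins an old and a new port of the same type. A *cap* joins an old tail to an old head, and a *cup* joins a new tail to a new head. Write $xy$ for the concatenation in which $x$ acts first. A diagram from $n$ nodes to $n$ nodes has equally many caps and cups, and this number is its defect $c(x)$.

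A permutation is the diagram from no nodes that joins tail $i$ to head $\pi(i)$. A splice exchanges two tails. A deletion has one cap and one cup at the deleted node, and it closes a loop exactly when it is illegal. It therefore suffices to track the product of any stream of diagrams that creates no closed loop when applied to the identity permutation.

**Marking matrices.** Color each wire of $x$ red or blue. Mark a tail when its wire is red, and mark a head when its wire is blue. Let $M(x)[U,U']=1$ if some coloring marks exactly the old ports $U$ and the new ports $U'$, and let it be zero otherwise. In a concatenation without loops, the outer marks determine all the inner colors. Hence

$$M(xy)=M(x)M(y),\qquad M(\mathrm{id})=I.$$

Each cap or cup has one marked end, and each through wire has zero or two. Nonzero entries therefore satisfy $|U|=|U'|\ge c(x)$. The restriction $M_j$ to sets of size at most $j$ is multiplicative, and it vanishes when $c(x)>j$. Fix $1\le k\le n$. We need two further properties.

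First, the entries with $|U|=j$ sum to $4^c\binom{2n-2c}{j-c}$, where $c=c(x)$. For $0\le c,j<k$ this array is triangular with nonzero diagonal. Some linear functional $\Lambda$ therefore satisfies

$$\Lambda(M_{k-1}(x))=1\{c(x)<k\}.$$

Second, $M_k(x)$ determines $x$ when $c(x)<k$. The entries with $|U|=c(x)$ identify the ends of the caps and cups, and two such ends are joined exactly when they are never marked together. The entries with $|U|=c(x)+1$ then identify the through wires. The same argument shows that $M(x)$ always determines $x$.

**One stage.** Let $x$ be the product of the inputs since the last reset. On input $y$, replace $x$ by $xy$ if $c(xy)<k$. Otherwise complete the block $w=xy$ and reset $x$ to the identity.

The first layer stores $H=M_{k-1}(x)$ using the linear update

$$\Phi_y(H)=HM_{k-1}(y)+\big(\Lambda(H)-\Lambda(HM_{k-1}(y))\big)I. \tag{9}$$

Higher controllers detect a reset from $y$ and the old value of $H$. The second layer stores $M_k(x)$. It multiplies by $M_k(y)$, or overwrites its state with $I$ at a reset. Controllers above it can recover $x$ and each completed block $w$.

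Since $c(w)\ge k$, we can fix a factorization $w=w^-w^+$ through $n-k$ nodes. Put $k$ of the cups in $w^+$, and let $w^+$ carry all other new ports by through wires. This creates no loop.

The third layer stores an integer code for a diagram $v$ from $n-k$ nodes to $n$ nodes. Initially $v$ adds $k$ singletons. At a reset, the stage emits $vw^-$ and overwrites $v$ with $w^+$. At other times it emits the identity.

The emitted diagrams form a stream on $n-k$ nodes. If $\pi'$ is the permutation that this stream produces, the original product is $\pi'vx$. We have only subdivided wires, so the new stream has no loops. Each emitted diagram is a function of the input and the old states of the three layers, so it is available to the next stage.

**Depth and width.** For $L\ge3$, take $J=\lfloor L/3\rfloor\ge L/5$ and $k=\lceil n/J\rceil\le6n/L$. At most $J$ stages remove all nodes, with a smaller threshold in the last stage if necessary. The readout multiplies the stored diagrams. Every layer has width at most

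$$\Big(\sum_{j\le k}\binom{2n}j\Big)^2\le(2en/k)^{2k}\le(2L)^{12n/L}.$$

For $L\le2$, one layer stores the full matrix $M$ of the input product. Its width $16^n$ satisfies the same bound.

**Precision.** All exact states are integer arrays from a finite set. Let the controllers and the readout round their arguments, so that they act exactly while all entrywise deviations stay below $1/2$.

Except in the first layer of a stage, a product of consecutive transitions is zero, the identity, or multiplication by a marking matrix. Such products are bounded. For (9), an error $\xi$ followed by inputs $y_1,\dots,y_t$ becomes

$$\Phi_{y_t}\cdots\Phi_{y_1}(\xi)=\xi_t+\sum_{j=1}^t\big(\Lambda(\xi_{j-1})-\Lambda(\xi_j)\big)\,\Phi_{y_t}\cdots\Phi_{y_{j+1}}(I),\qquad \xi_j=\xi M_{k-1}(y_1\cdots y_j).$$

Each matrix $\Phi_{y_t}\cdots\Phi_{y_{j+1}}(I)$ is the exact state of the layer restarted at time $j$, so its entries are zero or one. The propagated error thus has norm $O_n(T\|\xi\|)$. Summing over time bounds all deviations by $O_n(T^22^{-p})$. After a rescaling that depends only on $n$, the precision $p=2\log_2T+O_n(1)$ suffices. This proves Theorem 1(c). □
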